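# The cost of recursion in $L_1$ multiresolution methods for nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear wavelet estimator can be computed at each resolution from the next finer one without loss. We determine what happens when the least-squares step of this recursion is replaced by an $L_1$ step. The design is a regular grid in any dimension, and the errors are i.i.d. with a continuous positive density near their median.

Consider pyramids that store $q_j$ values per dyadic cell at level $j$, with $q_j$ nondecreasing, and compute them by weighted medians or other max–min rules on possibly overlapping windows of bounded width. Up to constant factors, the best stochastic error of a value stored at level $J$ is $N^{-1/2}\exp\{\Theta(\sum_{j\le J}q_j^{-2})\}$, where $N$ is the number of observations per cell. Hence, for Hölder functions of order at most one, a piecewise constant estimator made of stored values can attain the optimal rate if and only if $\sum_jq_j^{-2}<\infty$.

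For bounded $q_j$ and errors whose score has four moments, a power of the sample size is also lost by arbitrary rules that select one of their inputs. These include $L_1$ fits with signed wavelet weights.

**MSC:** 62G08; 62G20; 62G35

**Keywords:** $L_1$-wavelet; Median pyramid; Stack filter; Rate of convergence; Bahadur representation

## 1 Introduction

Suppose that a signal or an image is observed in noise,

$$y_i=g(t_i)+\epsilon_i,\quad i=1,\dots,n, \tag{1.1}$$

where the $t_i$ form a regular dyadic grid in the torus $[0,1)^d$ and the errors are i.i.d. with median zero. For $d=1$, Zhou and Zhu [1] combined the wavelet kernel $E_m$ of [2] with least absolute deviations. They studied the estimator

$$\hat g(t)=\operatorname{argmin}_a\sum_{i=1}^n|y_i-a|\int_{A_i}E_m(t,s)\,ds, \tag{1.2}$$

where $A_i$ is the design interval around $t_i$. One defining feature of the linear method is missing from (1.2). Linear approximations at all resolutions are produced by a local recursion [3], whereas (1.2) returns to the raw data for each $m$. Is there an $L_1$ multiresolution analysis, in which each resolution is fitted to the previous one and the optimal rate survives?

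Such recursions are common in image processing. Examples are the pyramidal median transform [4] and flat morphological pyramids [5], whose rules are stack filters [6]. Statistical theory has mostly avoided them. Donoho and Yu [7] take medians of the raw data at every scale, and the estimators in [8] are also fitted to the raw data. Brown, Cai and Zhou [9] take medians once and then apply a linear transform. Arias-Castro and Donoho [10] analyze two median passes and note that dependence makes longer compositions hard to study.

More is known when the windows are disjoint, so that the recursion runs on a tree. The remedian [11], with blocks of three, has error of order $N^{-0.369\ldots}$ on $N$ observations. Quantile sketches [12, 13] merge and thin sorted lists, but their guarantees give root-$N$ accuracy only with about $\sqrt N$ stored values. The closest lower bound known to us is due to Jain, Koehler, Liu and Mossel [14]. They show that messages from a finite alphabet cannot reach the optimal reconstruction threshold on a tree, with a gap polynomial in the alphabet size. None of these results covers real-valued recursions with overlapping windows, which arise from every smooth scaling function.

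In this paper we answer the question in every dimension. For max–min rules storing $q_j$ values per cell, the cost of recursion is governed by the series $\sum_jq_j^{-2}$. We prove a lower bound for all such pyramids and construct one that matches it up to the constant in the exponent. With boundedly many stored values, signed weights do not remove the loss of a power. Finally, even with unlimited storage, the values in a cell cannot all be kept within $O(N^{-1/2})$ of a constant signal at every level. The unavoidable factor is of exact order $\sqrt{\log\log N}$.

The main lower bound uses Gaussian integration by parts along a data-dependent vector field. Configuration-dependent shifts also appear in Mermin–Wagner arguments [15]. The new point is that a value which survives to a coarse level has survived all finer ones, and this makes the cross terms between levels vanish exactly. For signed weights we adapt an idea of [14]: a nearly lossless message is nearly Gaussian, so it cannot take only a few values.

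Section 2 defines the pyramids, Sect. 3 states the results, and Sect. 4 contains the proofs.

## 2 $L_1$ pyramid estimation

A *cell of level $j$* is a dyadic cube containing $N_j=2^{jd}$ design points. Its side is $h_j=(N_j/n)^{1/d}$. Thus level $0$ is the data, and higher levels are coarser. We identify a cell with the indices of its design points.

Let $(\omega_l)$ be the finite low-pass filter of a scaling function, with $\sum_l\omega_l=1$. The linear pyramid takes $U_j(k)$ to minimize $\sum_l\omega_{l-2k}(U_{j-1}(l)-a)^2$, starting from $U_0=y$. Its $L_1$ version is

$$U_j(k)=\text{the smallest minimizer of}\quad a\mapsto\sum_l\omega_{l-2k}|U_{j-1}(l)-a|. \tag{2.1}$$

The criterion is piecewise linear and tends to infinity with $|a|$. So $U_j(k)$ is one of its inputs, whatever the signs of the weights. This suggests the following general class.

**Definition.** A *selection pyramid* of width $w\ge0$ and profile $(q_j)$ assigns a list of $q_j$ real numbers, called *entries*, to every cell $Q$ of level $j\ge1$. A cell of level $0$ holds its observation. The *inputs* of $Q$ are the entries of the level-$(j-1)$ cells that lie in $Q$ enlarged by $w$ such cells on every side. Each entry of $Q$ is a measurable function of these inputs and always equals one of them. The pyramid is *monotone* if each of these functions is a fixed composition of maxima and minima.

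The rules may depend on the cell, the level and $n$. Weighted quantiles with fixed nonnegative weights are monotone rules. Hence (2.1) is a selection pyramid with $q_j=1$, and it is monotone when all $\omega_l\ge0$. We write $\hat g_J$ for the function which, on each level-$J$ cell, equals a designated entry of that cell.

Let $Q^+$ be the union of the cells of the same level as $Q$ that are at most $w$ steps from $Q$ in each coordinate. There are at most $D=(2w+1)^d$ of them. Let $\mathcal V(Q)$ be the collection of their entries. Since $\sum_{l<j}w2^l\le w2^j$, the entries of $Q$ depend only on the observations in $Q^+$.

Our constructions have width $0$ and follow one recipe. For a threshold $a$, attach to observation $i$ the sign $X_0(a)=2I\{y_i>a\}-1$. Given nondecreasing maps $\Psi_j$, attach to each level-$j$ cell

$$T_j(a)=\sum_{\text{its }2^d\text{ children}}X_{j-1}(a),\qquad X_j(a)=\Psi_j(T_j(a)). \tag{2.2}$$

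Suppose that $X_j$, as a function of the signs, takes the values $x_0<\dots<x_r$, where $1\le r\le q_j$. Store $V_k=\sup\{a:X_j(a)\ge x_k\}$ for $1\le k\le r$, repeating entries to fill the list. Then

$$X_j(a)=x_0+\sum_{k=1}^r(x_k-x_{k-1})I\{V_k>a\}.$$

Each entry at the next level is therefore a weighted quantile of the children's entries, with fixed positive weights, and the pyramid is monotone.

Let $P_\theta$ be the law of i.i.d. signs with mean $\theta$. The *quantile pyramid* is defined as follows. Cut the line at the points

$$(E_0T_j^2)^{1/2}\cot\frac{\pi k}{q_j+1},\quad k=1,\dots,q_j, \tag{2.3}$$

and let $\Psi_j(T_j)$ be the conditional mean of $T_j$ under $P_0$, given the interval that contains it. The designated entry is $\hat V=\sup\{a:X_J(a)>0\}$. Note that

$$\hat V>a\iff X_J(a)>0. \tag{2.4}$$

The construction does not involve the error distribution.

## 3 Asymptotic properties

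We use the following assumptions.

(A1) The errors are i.i.d. with distribution function $F$ and median $0$. They have a density $f$ near $0$, which is continuous and positive there.

(A2) $|g(t)-g(t')|\le|t-t'|^\gamma$ for a given $\gamma\in(0,1]$.

(A3) The width $w$ is fixed and $1\le q_1\le q_2\le\cdots$.

(A4) The errors have a positive, absolutely continuous density $f$ on $\mathbb R$, and $E(f'/f)^4(\epsilon_1)<\infty$.

*Remark 3.1* (A1) is the error condition of [1]. It requires neither moments nor symmetry. (A4) is used only in Theorem 3.3(ii), and it holds for normal, Laplace and Cauchy errors.

Fix $\alpha\in(0,1/2)$. Let $R(\hat g)$ be the infimum of those $\delta$ for which $P\{|\hat g(t)-g(t)|>\delta\}\le\alpha$ for every $t$ and every $g$ satisfying (A2). Block medians of the raw data achieve $R=O(n^{-\gamma/(2\gamma+d)})$, which is the optimal rate for normal errors [16]. Put

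$$\Sigma_J=\sum_{j=1}^Jq_j^{-2}.$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,w,\gamma,\alpha$ and $F$.

**Theorem 3.1** (Rate of convergence) *Suppose that* (A1)–(A3) *hold.*

(i) *For every monotone pyramid and constant $g$, every entry $V$ of level $J$ satisfies*

$$P(|V-g|\le\delta)\le C\delta N_J^{1/2}e^{-c\Sigma_J},\quad\delta>0. \tag{3.1}$$

*Moreover,*

$$R(\hat g_J)\ge c\big(h_J^\gamma+N_J^{-1/2}e^{c\Sigma_J}\big). \tag{3.2}$$

(ii) *For every profile there is a monotone pyramid of width $0$ such that, for all $J$,*

$$R(\hat g_J)\le C\big(h_J^\gamma+N_J^{-1/2}e^{C\Sigma_J}\big). \tag{3.3}$$

(iii) *For a fixed profile, there exist monotone pyramids and levels $J=J(n)$ with $R(\hat g_J)=O(n^{-\gamma/(2\gamma+d)})$ if and only if*

$$\sum_{j=1}^\infty q_j^{-2}<\infty.$$

*If instead $q_j=q(n)$ at all levels, the condition is $\liminf_n q(n)/\sqrt{\log n}>0$.*

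*Remark 3.2* If $q_j=q$ is constant, then $e^{c\Sigma_J}$ is a positive power of $N_J$. Thus every dyadic median or flat morphological pyramid with bounded windows loses a power of the sample size in its approximation levels. The smallest possible loss in the exponent is of order $q^{-2}$. The constants in the exponents of (3.2) and (3.3) do not match.

**Theorem 3.2** *Suppose that* (A1)–(A3) *hold, $J\to\infty$ and $N_Jh_J^{2\gamma}\to0$. Let $\hat g_J$ come from the quantile pyramid with $q_1\ge25$, and let $Q$ be the level-$J$ cell containing $t$.*

(i) (Bahadur representation) *If the profile depends on $n$ and $\Sigma_J\to0$, then*

$$\hat g_J(t)-g(t)=\frac1{2f(0)N_J}\sum_{i\in Q}\operatorname{sign}(\epsilon_i)+o_p(N_J^{-1/2}).$$

(ii) (Asymptotic normality) *If the profile is fixed and $\sum_jq_j^{-2}<\infty$, then*

$$\sqrt{N_J}\,\big(\hat g_J(t)-g(t)\big)\xrightarrow{D}N\Big(0,\frac1{4e_*f^2(0)}\Big),\quad\text{where}\quad\prod_{j\ge1}\Big(1-\frac{70}{(q_j+1)^2}\Big)\le e_*\le1.$$

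*Remark 3.3* Take $q_j=\lceil Kj^{2/3}\rceil$ with $K\ge25$. The efficiency $e_*$ relative to the block median, which is the Haar case of (1.2), is at least $1-C/K^2$. Once the weights are tabulated, each cell only merges the sorted lists of its children. All levels together take $O(n\sum_jq_j2^{-jd})=O(n)$ operations.

Daubechies filters other than the Haar filter have negative coefficients, and (2.1) need not then be monotone or continuous. The next result allows arbitrary selection rules. Let $\mathcal U_J$ be the $\sigma$-field generated by all entries of level $J$.

**Theorem 3.3** (Signed weights and arbitrary rules) *For every $d,w,q$ there is $\kappa\in(0,1)$ such that the following holds for every selection pyramid of width $w$ with all $q_j\le q$. The constants may also depend on $q$ and $s$.*

(i) *Let the $y_i$ be independent, and let $\xi_i=\xi_i(y_i)$ satisfy $E\xi_i=0$ and $E\xi_i^4\le1$. For every level-$J$ cell $Q$,*

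$$\Big\|E\Big(\sum_{i\in Q}\xi_i\,\Big|\,\mathcal U_J\Big)\Big\|_2^2\le CN_J^{1-\kappa}, \tag{3.4}$$

*where $C$ does not depend on the laws of the $y_i$.*

(ii) *Suppose that* (A1) *and* (A4) *hold, and let $s>0$. Let $Q$ be a cell of any nonrandom level that contains $t_0$, and let $\tilde g$ be any measurable function of $\mathcal V(Q)$. Then, with the supremum over the unit Hölder ball of order $s$,*

$$\sup_gE\big(\tilde g-g(t_0)\big)^2\ge c\,n^{-2s(1-\kappa)/(2s+(1-\kappa)d)}.$$

*Remark 3.4* The exponent in (ii) is strictly smaller than the optimal $2s/(2s+d)$. The bound covers (2.1) followed by synthesis with any compactly supported scaling function. Taking $\xi_i=\operatorname{sign}(\epsilon_i)$ in (i) shows that every uniformly bounded statistic of level $J$ is asymptotically uncorrelated with the normalized sign sum in Theorem 3.2(i).

The lower bounds concern estimators read from a single level. They do not cover rules that average their inputs, including the midpoint convention for ties in (2.1). We do not determine the sharp dependence of $\kappa$ on $q$ for nonmonotone rules.

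We finally remove the limit on storage. For constant $g$, call a pyramid *$(K,J)$-accurate* if, for every cell of every level $j\in[J/2,J]$, with probability at least $1/2$ all its entries lie within $KN_j^{-1/2}$ of $g$.

**Theorem 3.4** (Unlimited storage) *Suppose that* (A1) *holds, $g$ is constant and $J$ is sufficiently large. If a monotone pyramid of width $w$, with any profile, is $(K,J)$-accurate, then $K\ge c\sqrt{\log J}$. Some monotone pyramid of width $0$ is $(C\sqrt{\log J},J)$-accurate.*

*Remark 3.5* With $q_j=N_j$, this includes undecimated cascades, such as repeated running medians with doubling windows. Their largest error over a cell cannot be $O_p(N_j^{-1/2})$ uniformly over cells and levels. Note that $\log J\asymp\log\log N_J$.

## 4 Technical proofs

We start with four lemmas. Put $D_1=(8w+1)^d$.

**Lemma 4.1** *Suppose that the observations are distinct and that an entry of level $j$ equals $y_i$. Then $y_i\in\mathcal V(Q)$ for every cell $Q\ni i$ of level at most $j$.*

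*Proof* Each entry equals one of its inputs, so $y_i$ is an entry of some cell $Q'$ of the same level as $Q$. The entries of $Q'$ are observations from $Q'^+$. Hence $i\in Q'^+$, which is equivalent to $Q'\subset Q^+$. □

**Lemma 4.2** *Let $y$ be a standard normal vector, let $H$ and $W_i$, $i\in\Lambda$, be bounded Lipschitz functions of $y$, and put $Z=\sum_{i\in\Lambda}(y_iW_i-\partial_iW_i)$. Then*

$$E(HZ)=E\sum_{i\in\Lambda}W_i\partial_iH,\qquad EZ^2=E\sum_{i\in\Lambda}W_i^2+E\sum_{i,i'\in\Lambda}\partial_{i'}W_i\,\partial_iW_{i'}.$$

These are the duality and variance formulas for the Gaussian divergence [17, Sect. 1.3].

**Lemma 4.3** *Apply a monotone pyramid to i.i.d. standard normal data. Let $I$ be an interval, $0<p\le1$, and let $\ell$ be an integer with $M=2^{\ell d}\ge144D_1/p^2$. Let $r\ge0$. For $1\le k\le r$, let $\tau_k>0$ and $\lambda_k\in[0,1]$, and put $A_k=\prod_{m\le k}(1-p\lambda_m/2)$, with $A_0=1$. Suppose that*

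(a) *$\tau_{k+1}\le\tau_k/2$ for $k<r$;*

(b) *$16\lambda_k\le p\tau_k^2M^kA_{k-1}$;*

(c) *if $\lambda_k>0$, then $P\{\operatorname{dist}(a,\mathcal V(Q))\ge\tau_k\}\ge p$ for all $a\in I$ and all cells $Q$ of level $k\ell$.*

*Then every entry $V$ of a level $J\ge r\ell$ has density at most $(DN_JA_r)^{1/2}$ on $I$.*

*Proof* *Step 1: the vector field.* Fix $a\in I$ and let $\chi(u)=\min\{1,(2u-1)_+\}$. For a cell $Q$ of level $k\ell$, put

$$\psi_Q=\chi\big(\operatorname{dist}(a,\mathcal V(Q))/\tau_k\big),$$

and write $\psi_{k,i}=\psi_Q$ for $i\in Q$. Entries are Lipschitz functions of $y$. Outside a null set, each entry locally coincides with one coordinate, and $\psi_Q$ is locally a function of one coordinate. Thus, almost surely,

$$\sum_i|\partial_i\psi_Q|\le2/\tau_k,\qquad\partial_i\psi_Q\ne0\ \Longrightarrow\ y_i\in\mathcal V(Q)\text{ and }|y_i-a|<\tau_k. \tag{4.1}$$

Let $V$ belong to the cell $Q_0$, let $\Lambda=Q_0^+$, and use Lemma 4.2 with

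$$W_i=\prod_{k=1}^r(1-\lambda_k\psi_{k,i}),\quad i\in\Lambda.$$

Take $\eta>0$ smaller than every $\tau_k/2$, and let $H=\min\{1,(V-a+\eta)_+/(2\eta)\}$. Almost surely, $\partial_iH=(2\eta)^{-1}$ if $V=y_i$ and $|y_i-a|<\eta$, and $\partial_iH=0$ otherwise. In the first case Lemma 4.1 gives $\psi_{k,i}=0$ for all $k$, so $W_i=1$. Therefore

$$\frac{P(|V-a|<\eta)}{2\eta}=E\sum_{i\in\Lambda}W_i\partial_iH=E(HZ)\le\|Z\|_2. \tag{4.2}$$

It suffices to prove that $EZ^2\le DN_JA_r$.

*Step 2: cross terms vanish.* For $k\ne k'$, almost surely,

$$\partial_{i'}\psi_{k,i}\;\partial_i\psi_{k',i'}=0. \tag{4.3}$$

By symmetry, assume $k<k'$. If the second factor is nonzero, then by (4.1) and (a), $y_i$ is an entry of level $k'\ell$ and $|y_i-a|<\tau_k/2$. By Lemma 4.1, $\psi_{k,i}$ then vanishes in a neighborhood of $y$, so the first factor is zero.

Expand $\partial_{i'}W_i\,\partial_iW_{i'}$ by the product rule. Using (4.3) and the fact that all factors of $W_i$ lie in $[0,1]$, we obtain

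$$EZ^2\le E\sum_{i\in\Lambda}\Big\{W_i+\sum_{k=1}^r\lambda_k^2b_{k,i}\prod_{m>k}(1-\lambda_m\psi_{m,i})\Big\},\qquad b_{k,i}=\sum_{i'}|\partial_{i'}\psi_{k,i}|\,|\partial_i\psi_{k,i'}|.$$

For a cell $Q$ of level $k\ell$, (4.1) gives

$$\sum_{i\in Q}b_{k,i}=\sum_{i'}|\partial_{i'}\psi_Q|\sum_{i\in Q}|\partial_i\psi_{k,i'}|\le4\tau_k^{-2}.$$

Define $G(Q)=1$ at level $0$. At level $k\ell$, define

$$Y(Q)=\sum_{Q'\subset Q}G(Q'),\qquad G(Q)=(1-\lambda_k\psi_Q)Y(Q)+4\lambda_k^2\tau_k^{-2},$$

where the sum runs over the $M$ subcells of level $(k-1)\ell$. The preceding bounds show that $EZ^2\le\sum EG(Q)$, summed over the level-$r\ell$ cells in $\Lambda$. There are at most $DN_J/M^r$ of these.

*Step 3: contraction.* With $B_k=M^kA_k$, we show that at level $k\ell$

$$EG(Q)\le B_k,\qquad\|G(Q)\|_2\le3B_k. \tag{4.4}$$

This is clear for $k=0$. Assume it for $k-1$ and put $B=MB_{k-1}$. Each $G(Q')$ depends only on observations within $2w$ cells of $Q'$, so it is correlated with at most $D_1$ of the summands of $Y=Y(Q)$. Hence

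$$EY\le B,\qquad\operatorname{sd}(Y)\le3B_{k-1}\sqrt{D_1M}\le pB/4.$$

If $\lambda_k>0$, then (c) gives $E(\psi_QY)\ge pEY-\operatorname{sd}(Y)$. By (b), $4\lambda_k^2\tau_k^{-2}\le\lambda_kpB/4$. Thus

$$EG(Q)\le(1-\lambda_kp)B+\tfrac14\lambda_kpB+\tfrac14\lambda_kpB=B_k.$$

Also $\|G(Q)\|_2\le\|Y\|_2+B/4\le3B/2\le3B_k$. This proves (4.4), and so $EZ^2\le DN_JA_r$. Since (4.2) holds for every $a\in I$ and all small $\eta$, the density bound follows. □

The next lemma concerns one cell of the quantile pyramid. Let $S_j$ be the sum of its signs, let $v_j=E_0X_j^2$, and let $L_j$ be the likelihood ratio of $X_j$ under $P_\theta$ with respect to $P_0$. Norms are taken under $P_0$.

**Lemma 4.4** *Suppose that all $q_j\ge25$.*

(i) *For $j\le J$, $X_J$ is the $P_0$-conditional mean, given $X_J$, of the sum of the variables $X_j$ in its cell. Moreover,*

$$1-\frac{70}{(q_j+1)^2}\le\frac{v_j}{2^dv_{j-1}}\le1,\qquad E_0X_j^4\le5v_j^2. \tag{4.5}$$

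(ii) *There is $C_1=C_1(d)\ge1$ such that, if $\theta^2v_j\le1/(4C_1)$, then*

$$\|L_j-1-\theta X_j\|_2^2\le C_1\theta^4v_j^2,\qquad\|L_j-1\|_2^2\le4\theta^2v_j.$$

*Proof* (i) The first statement follows from independence of the children and the tower property.

The inequalities are proved by induction, using a standard quantization bound (cf. [18]). Put $m=2^d$ and $u=T_j/\sqrt{mv_{j-1}}$. Then $E_0u^4\le3+2/m\le4$. On the scale of $u$, the cuts (2.3) divide the range of $\arctan$ into $q_j+1$ equal parts. Let $u^*$ be the point nearest to $0$ in the closure of the interval containing $u$. Then

$$|u-u^*|\le\frac{\pi(1+u^2)}{q_j+1},\qquad E_0(u-u^*)^2\le\frac{7\pi^2}{(q_j+1)^2}.$$

The conditional mean approximates $u$ at least as well as $u^*$, which proves the first part of (4.5). In particular, $v_j^2\ge0.8(mv_{j-1})^2$. By Jensen's inequality, $E_0X_j^4\le4(mv_{j-1})^2\le5v_j^2$.

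(ii) Put $x_j=\theta^2v_j$, $\rho_j=\|L_j-1-\theta X_j\|_2^2$ and $\zeta_j=\|L_j-1\|_2^2$. Then $x_j$ increases with $j$, $\rho_0=0$ and $\zeta_j\le2x_j+2\rho_j$.

The ratio $L_j$ is the conditional mean, given $X_j$, of the product of the children's ratios. Expand this product in the centered variables $L_{j-1}-1$. Terms involving different sets of children are orthogonal, so

$$\rho_j\le m\rho_{j-1}+\sum_{k=2}^m\binom mk\zeta_{j-1}^k.$$

Take $C_1=16\cdot2^m$. If $\rho_{j-1}\le C_1x_{j-1}^2$, then $\zeta_{j-1}\le4x_{j-1}\le1$. Therefore

$$\rho_j\le(m+1)C_1x_{j-1}^2\le0.8m^2C_1x_{j-1}^2\le C_1x_j^2.$$

Both bounds follow by induction. □

We will use the following reduction. Write $\epsilon_i=F^{-1}(\Phi(z_i))$, with the $z_i$ i.i.d. standard normal. Monotone rules commute with nondecreasing maps. So, for constant $g$, every entry satisfies $V(y)-g=F^{-1}(\Phi(V(z)))$. By (A1), there are $C_0$ and $\delta_0>0$ such that

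$$|V(y)-g|\le\delta\le\delta_0\quad\Longrightarrow\quad|V(z)|\le C_0\delta. \tag{4.6}$$

*Proof of Theorem 3.1* (i) First let the data be standard normal. In Lemma 4.3 take $I=\mathbb R$, $p=1/2$, the smallest admissible $\ell$, and

$$\lambda_k=\frac1{512D^3q_{k\ell}^2},\qquad\tau_k=\frac1{4Dq_{k\ell}(DM^kA_{k-1})^{1/2}}.$$

Condition (b) holds with equality. Condition (a) holds because the profile is nondecreasing and $MA_k/A_{k-1}\ge4$.

We verify (c) by induction on $k$. The lemma with $r=k-1$ bounds the density of each entry of level $k\ell$ by $(DM^kA_{k-1})^{1/2}$. Since $\mathcal V(Q)$ has at most $Dq_{k\ell}$ entries,

$$P\{\operatorname{dist}(a,\mathcal V(Q))<\tau_k\}\le Dq_{k\ell}\cdot2\tau_k(DM^kA_{k-1})^{1/2}=\tfrac12.$$

Now take $r=\lfloor J/\ell\rfloor$. By (A3), $\sum_{k\le r}q_{k\ell}^{-2}\ge\Sigma_J/\ell-1$. So every entry of level $J$ has density at most $CN_J^{1/2}e^{-c\Sigma_J}$.

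By (4.6), this proves (3.1) for $\delta\le\delta_0$. Since $\Sigma_J\le J$, we may take $c$ so small that $N_J^{1/2}e^{-c\Sigma_J}\ge1$. The remaining values of $\delta$ are then covered by enlarging $C$. Applying (3.1) with $g=0$ gives the second term of (3.2).

For the first term, take two points $t,t'$ of one cell at distance $h_J/2$, and let $g=|\cdot-t|^\gamma$. The estimates at $t$ and $t'$ coincide and $\alpha<1/2$. Hence $2R(\hat g_J)\ge(h_J/2)^\gamma$.

(ii) For a monotone pyramid of width $0$, monotonicity and shift equivariance give

$$|\hat g_J(t)-g(t)-\hat V(\epsilon)|\le Ch_J^\gamma, \tag{4.7}$$

where $\hat V(\epsilon)$ is the designated entry computed from the errors. So assume $g=0$.

Choose $K\ge1$ with $64/K^2\le\alpha/4$. Next choose $k$ so that $M=2^{kd}\ge4C_1K^2$. Finally choose $q_*\ge25$ with $4e^{2K^2}\sqrt{70k}/q_*\le\alpha/4$.

Suppose first that all $q_j\ge q_*$ and $J\ge k$, and use the quantile pyramid. Put $v=v_{J-k}$ and $\theta=K(Mv)^{-1/2}$, so that $\theta^2v\le1/(4C_1)$. Lemma 4.4 and the Cauchy–Schwarz inequality give

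$$E_\theta X_{J-k}\ge\theta v\big(1-\sqrt{C_1\theta^2v}\big)\ge\theta v/2,\qquad E_\theta X_{J-k}^2\le\sqrt2\,\sqrt5\,v\le4v.$$

Let $T$ be the sum of the $M$ variables $X_{J-k}$ in a level-$J$ cell. By Chebyshev's inequality,

$$P_\theta\big(T\le K\sqrt{Mv}/4\big)\le64/K^2.$$

By Lemma 4.4(i), $E_0(T-X_J)^2=Mv-v_J\le70kq_*^{-2}Mv$. The joint likelihood ratio of the $M$ variables has second moment at most $(1+4K^2/M)^M\le e^{4K^2}$. Both $T$ and $X_J$ are functions of these variables, so

$$E_\theta|T-X_J|\le e^{2K^2}\sqrt{70k}\,q_*^{-1}\sqrt{Mv}.$$

Markov's inequality now gives $P_\theta(X_J\le0)\le\alpha/2$. The same argument gives $P_{-\theta}(X_J>0)\le\alpha/2$.

The signs at threshold $a$ have mean $1-2F(a)$. By (A1), (2.4) and monotonicity, $P(|\hat V|>C\theta)\le\alpha$ whenever $\theta$ is below a constant $\theta_0>0$. By (4.5),

$$\theta\le Kv_J^{-1/2}\le KN_J^{-1/2}e^{70\Sigma_J}.$$

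If $J<k$ or $\theta\ge\theta_0$, then $J$ is bounded, because $v_j\ge1.7^j$. In that case $\hat V$ is one of boundedly many errors, and (3.3) holds after enlarging $C$.

For a general profile, let $j_0$ be the number of levels $j\le J$ with $q_j<q_*$. At these levels, let every cell copy the value of its first child. Then run the quantile pyramid on the surviving observations. This costs a factor $N_{j_0}^{1/2}\le\exp(dq_*^2\Sigma_{j_0})$, which is absorbed in (3.3).

(iii) For sufficiency, take $N_J\asymp n^{2\gamma/(2\gamma+d)}$ in (3.3). Conversely, if $R(\hat g_J)=O(n^{-\gamma/(2\gamma+d)})$, the two terms of (3.2) force $N_J\asymp n^{2\gamma/(2\gamma+d)}$ and then $\Sigma_J=O(1)$. As $J\asymp\log n$, both statements follow. □

*Proof of Theorem 3.2* By (4.7), we may assume $g=0$. Write $N=N_J$, fix $x$, and put $a=xN^{-1/2}$. The signs at threshold $a$ have law $P_\theta$ with $\theta\sqrt N\to-2f(0)x$. These laws are contiguous to $P_0$.

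(i) By Lemma 4.4(i), $E_0(S_J-X_J)^2=N-v_J\le70\Sigma_JN=o(N)$. By contiguity, $X_J(a)=S_J(a)+o_p(\sqrt N)$. The difference $S_J(a)-S_J(0)$ has variance $O(\sqrt N)$, so

$$N^{-1/2}X_J(a)=N^{-1/2}S_J(0)-2f(0)x+o_p(1).$$

Apply this on a fine finite grid of values of $x$. Since $N^{-1/2}S_J(0)$ is tight, (2.4) yields $\sqrt N\hat V=S_J(0)/(2f(0)\sqrt N)+o_p(1)$.

(ii) By (4.5), $v_j/N_j$ decreases to a limit $e_*$ in the stated range. For fixed $j$, let $T^{(j)}$ be the sum of the variables $X_j$ in the cell. Then

$$N^{-1}E_0(T^{(j)}-X_J)^2\le v_j/N_j-e_*,\qquad E_0(X_jS_j)=v_j.$$

Apply the central limit theorem to the i.i.d. pairs $(X_j,S_j)$, and then let $j\to\infty$. Under $P_0$, the vector $N^{-1/2}(X_J,S_J)$ converges to a centered normal vector with variances $e_*$ and $1$ and covariance $e_*$. By Le Cam's third lemma, $N^{-1/2}X_J(a)$ converges to $N(-2f(0)xe_*,e_*)$. Hence (2.4) gives $P(\sqrt N\hat V>x)\to\Phi(-2f(0)x\sqrt{e_*})$. □

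*Proof of Theorem 3.3* (i) Choose integers $b,b'$ with $2^b\ge4w+1$ and $2^{b'd}>D^2q$. Put

$$\rho=2^{-(b+b')d},\qquad\nu=(q/\rho)^{Dq}.$$

An integer $\ell\ge b+b'$ with $M=2^{\ell d}\ge5$ and a number $\beta\in(0,1/10]$ will be chosen below, depending only on $d,w,q$. Let $B_k=((1-\beta)M)^k$.

For every cell $Q$ of level $k\ell$, we construct a centered function $S(Q)$ of the observations in $Q$ alone such that

$$E\Big(S(Q)-\sum_{i\in Q}\xi_i\,\Big|\,\mathcal U_{k\ell}\Big)=0,\qquad ES(Q)^2\le B_k,\qquad ES(Q)^4\le5B_k^2. \tag{4.8}$$

At level $0$ take $S=\xi_i$. For the induction step, let $Q$ have level $j=k\ell$ and write $B=B_{k-1}$. Let $T$ be the sum of the $M$ independent variables $S(Q')$ attached to its subcells of level $j-\ell$.

Choose a cell $Q^\circ$ of level $j-b$ such that all cells within $2w$ steps of it lie in $Q$. Let $\mathcal A$ be generated by the observations in $Q\setminus Q^\circ$ together with $\mathcal V(Q^\circ)$. All of these are functions of the observations in $Q$. Define $S(Q)=E(T\mid\mathcal A)$.

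The entries of level $j-b$ outside $\mathcal V(Q^\circ)$ do not depend on the observations in $Q^\circ$. Hence $\mathcal U_j$ is contained in the $\sigma$-field generated by $\mathcal A$ and the observations outside $Q$. By independence, $E(T-S(Q)\mid\mathcal U_j)=0$. Since $\mathcal U_j\subset\mathcal U_{j-\ell}$, the first part of (4.8) follows. For the third part,

$$ES(Q)^4\le ET^4\le3M^2B^2+5MB^2\le4M^2B^2\le5B_k^2.$$

It remains to bound the variance. For a cell $R\subset Q$ of level $j-b-b'$, let $T_R$ be the part of $T$ coming from $R$. It has $\rho M$ summands. If $\operatorname{var}T_R<\rho MB/2$ for some $R$, then $ES(Q)^2\le ET^2\le(1-\rho/2)MB$. Otherwise, the Berry–Esseen theorem gives an absolute constant $C_2\ge1$ such that, for every $R$ and $u>0$,

$$\sup_zP\big(|T_R-z|\le u\sqrt{\rho MB}\big)\le C_2\big(u+(\rho M)^{-1/2}\big). \tag{4.9}$$

Each of the at most $Dq$ entries in $\mathcal V(Q^\circ)$ is a copy of an entry of a level-$(j-b-b')$ cell in $Q$. There are at most $\nu$ ways to assign such a source to each of them. For a fixed assignment $\iota$, substitute the sources for $\mathcal V(Q^\circ)$ in a measurable expression for $S(Q)$, and call the result $H_\iota$. Then $S(Q)$ always equals one of the $H_\iota$.

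The sources in $\iota$ depend on at most $D^2q$ cells of level $j-b-b'$, whereas $Q^\circ$ contains $2^{b'd}>D^2q$ such cells. So there is a nonrandom cell $R_\iota\subset Q^\circ$ on whose observations $H_\iota$ does not depend. Condition on all observations outside $R_\iota$, apply (4.9), and sum over $\iota$. This gives

$$P\big(|T-S(Q)|\le u\sqrt{\rho MB}\big)\le\nu C_2\big(u+(\rho M)^{-1/2}\big).$$

Take $u=1/(4\nu C_2)$, and choose $\ell$ so large that $(\rho M)^{-1/2}\le u$. The last probability is then at most $1/2$, and

$$ES(Q)^2=ET^2-E(T-S(Q))^2\le(1-u^2\rho/2)MB.$$

With $\beta=\min(1/10,u^2\rho/2)$, both cases give (4.8).

Define $\kappa$ by $M^{1-\kappa}=(1-\beta)M$. Then (3.4) holds when $\ell$ divides $J$. For other $J$, split $Q$ into at most $M$ cells of level $\ell\lfloor J/\ell\rfloor$ and use the triangle inequality.

(ii) Choose a level $j$ with $N_j^{1-\kappa}\asymp h_j^{-2s}$. Let $\varphi$ be a smooth function supported in $[-1/2,1/2]^d$, with $0\le\varphi\le1$ and $\varphi(0)=1$. The functions $g_\theta(t)=\theta\varphi((t-t_0)/h_j)$ lie in the Hölder ball for $|\theta|\le ch_j^s$. The score for $\theta$ is

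$$\mathcal S=-\sum_i\varphi\big((t_i-t_0)/h_j\big)(f'/f)(\epsilon_i).$$

Let $J$ be the level of $Q$. If $J\ge j$, then $\tilde g$ is $\mathcal U_j$-measurable, and $\mathcal S$ involves boundedly many cells of level $j$. If $J<j$, then $\tilde g$ depends on boundedly many cells of level $J$, and the other terms of $\mathcal S$ have conditional mean zero given $\tilde g$. In both cases, (A4) and part (i) give

$$\|E(\mathcal S\mid\tilde g)\|_2^2\le CN_j^{1-\kappa},$$

uniformly in $\theta$. The left side is the Fisher information carried by $\tilde g$. Apply the van Trees inequality [19] with a smooth prior on $|\theta|\le ch_j^s$. It gives

$$\sup_\theta E(\tilde g-\theta)^2\ge\frac c{N_j^{1-\kappa}+h_j^{-2s}}\asymp h_j^{2s}.$$

Since $N_j=nh_j^d$, this is the stated bound. □

*Proof of Theorem 3.4* For the lower bound we may assume $1\le K\le\sqrt{\log J}$. By (4.6), the pyramid is $(K',J)$-accurate on standard normal data, with $K'=C_0K$.

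Let $Q$ have level $j\in[J/2,J]$. By Harris's inequality, all entries in $\mathcal V(Q)$ are at least $-K'N_j^{-1/2}$ with probability at least $2^{-D}$. They depend on at most $D_1N_j$ observations. Shifting these observations by $(2K'+1)N_j^{-1/2}$ shifts the entries by the same amount. The likelihood ratio of the shift has second moment at most $\exp\{D_1(2K'+1)^2\}$. By the Cauchy–Schwarz inequality,

$$P\big\{\min\mathcal V(Q)\ge(K'+1)N_j^{-1/2}\big\}\ge p:=4^{-D}\exp\{-D_1(2K'+1)^2\}.$$

Use Lemma 4.3 with this $p$, with $I=[-K'N_J^{-1/2},K'N_J^{-1/2}]$, and with the smallest admissible $\ell$, so that $\ell\le CK^2$. Take $r=\lfloor J/\ell\rfloor$ and $\tau_k=M^{-k/2}$. Put $\lambda_k=pA_{k-1}/16$ if $k\ell\ge J/2$, and $\lambda_k=0$ otherwise. Conditions (a)–(c) hold.

Each index with $\lambda_k>0$ increases $1/A_k$ by at least $p^2/32$, and there are at least $J/(2\ell)-1$ such indices. An entry of level $J$ lies in $I$ with probability at least $1/2$, so $1/2\le2K'(DA_r)^{1/2}$. Hence $J\le CK^2\ell p^{-2}\le e^{CK^2}$, which is the lower bound.

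For the upper bound, put $\Gamma=8\sqrt{\log J}$ and $u_j=\Gamma\sqrt{N_j}$. In (2.2), let $\Psi_j$ be truncation to $[-u_j,u_j]$. The variables $T_j$ and $X_j$ are odd and nondecreasing in the signs, and they change by at most $2$ when one sign is flipped.

Fix $j$ with $J/2\le j+6\le J$, and put $\theta=\Gamma N_j^{-1/2}/2$. For $0\le\theta'\le\theta$ and $1\le m\le j$, we have $0\le E_{\theta'}T_m\le\theta'N_m\le u_m/2$. The bounded differences inequality gives

$$P_{\theta'}(|T_m|>u_m-2)\le2e^{-\Gamma^2/32}=2J^{-2}.$$

So, with probability at least $1/2$, flipping a given sign meets no truncation up to level $j$ and changes $X_j$ by exactly $2$. By Russo's formula, the derivative of $E_{\theta'}X_j$ in $\theta'$ is at least $N_j/2$. Hence $E_\theta X_j\ge u_j/4$. Bounded differences again give

$$P_\theta(X_j<u_j/8)\le e^{-\Gamma^2/128}=J^{-1/2}.$$

For large $J$, with probability at least $3/4$, all $2^{6d}$ level-$j$ subcells of a given level-$(j+6)$ cell therefore have $X_j\ge u_j/8$. On this event, induction gives $X_{j+m}\ge\min(1,2^{md/2}/8)u_{j+m}$ for $m\le6$. Thus $X_{j+6}$ takes its largest value, which means that all entries of the cell exceed the threshold.

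By (A1), the signs at threshold $g-C\theta$ have mean at least $\theta$. So all entries exceed $g-C\theta$ with probability at least $3/4$. The symmetric argument bounds them above by $g+C\theta$. Since $\theta\le C\Gamma N_{j+6}^{-1/2}$, the pyramid is $(C\sqrt{\log J},J)$-accurate. □

## References

1. Zhou, X., Zhu, F.: Asymptotics for $L_1$-wavelet method for nonparametric regression. J. Inequal. Appl. (2020)
2. Antoniadis, A., Grégoire, G., McKeague, I.W.: Wavelet methods for curve estimation. J. Am. Stat. Assoc. **89**, 1340–1353 (1994)
3. Mallat, S.: A theory for multiresolution signal decomposition: the wavelet representation. IEEE Trans. Pattern Anal. Mach. Intell. **11**, 674–693 (1989)
4. Starck, J.-L., Murtagh, F., Bijaoui, A.: Image Processing and Data Analysis: The Multiscale Approach. Cambridge University Press, Cambridge (1998)
5. Goutsias, J., Heijmans, H.J.A.M.: Nonlinear multiresolution signal decomposition schemes I: morphological pyramids. IEEE Trans. Image Process. **9**, 1862–1876 (2000)
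6. Wendt, P.D., Coyle, E.J., Gallagher, N.C.: Stack filters. IEEE Trans. Acoust. Speech Signal Process. **34**, 898–911 (1986)
7. Donoho, D.L., Yu, T.P.-Y.: Nonlinear pyramid transforms based on median-interpolation. SIAM J. Math. Anal. **31**, 1030–1061 (2000)
8. Cattaneo, M.D., Feng, Y., Shigida, B.: Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715
9. Brown, L.D., Cai, T.T., Zhou, H.H.: Robust nonparametric estimation via wavelet median regression. Ann. Stat. **36**, 2055–2084 (2008)
10. Arias-Castro, E., Donoho, D.L.: Does median filtering truly preserve edges better than linear filtering? Ann. Stat. **37**, 1172–1206 (2009)
11. Rousseeuw, P.J., Bassett, G.W.: The remedian: a robust averaging method for large data sets. J. Am. Stat. Assoc. **85**, 97–104 (1990)
12. Munro, J.I., Paterson, M.S.: Selection and sorting with limited storage. Theor. Comput. Sci. **12**, 315–323 (1980)
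13. Karnin, Z., Lang, K., Liberty, E.: Optimal quantile approximation in streams. In: Proc. 57th IEEE Symposium on Foundations of Computer Science, pp. 71–78 (2016)
14. Jain, V., Koehler, F., Liu, J., Mossel, E.: Accuracy-memory tradeoffs and phase transitions in belief propagation. In: Proc. 32nd Conference on Learning Theory (2019)
15. Richthammer, T.: Translation-invariance of two-dimensional Gibbsian point processes. Commun. Math. Phys. **274**, 81–122 (2007)
16. Stone, C.J.: Optimal rates of convergence for nonparametric estimators. Ann. Stat. **8**, 1348–1360 (1980)
17. Nualart, D.: The Malliavin Calculus and Related Topics, 2nd edn. Springer, Berlin (2006)
18. Pierce, J.N.: Asymptotic quantizing error for unbounded random variables. IEEE Trans. Inf. Theory **16**, 81–83 (1970)
19. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli **1**, 59–79 (1995)
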